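# Convergence Analysis of Randomized Subspace Methods with General Sketches under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omiya, Poirion and Takeda analyzed randomized subspace normalized SGD (RS-NSGD) with Haar sketches when the gradient noise has a bounded $p$-th moment. Their high-probability oracle complexity contains the factor $d^{3/2}r^{-1/2}L\cdot\mathrm{polylog}(1/\delta)$, and they left Gaussian and block-coordinate sketches open. We reduce this factor to $r\|\mathbb L\|+\operatorname{tr}\mathbb L$ for Haar, Gaussian and Rademacher sketches, where $\mathbb L$ is the smoothness matrix. The confidence level enters only a lower-order term. For block-coordinate sketches, we determine the worst-case complexity of RS-NSGD and show that every tuning loses a polynomial factor in $d/r$. We then remove this loss by moving along the shorter of two projected minibatch gradients. This method covers all the above sketches and every bounded isotropic sketch, and it matches a lower bound that holds in high dimension.

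## 1 Introduction

Our subject is the search for stationary points of a possibly nonconvex expected loss,
$$
\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)],
$$
when the gradient noise has a finite moment of order $p\in(1,2]$ and perhaps no variance. A randomized subspace method draws a matrix $P_k\in\mathbb R^{d\times r}$, called a sketch, and sees a minibatch gradient $g_k$ only through $P_k^\top g_k$ [3, 4]. Each sample then costs $r$ directional derivatives instead of $d$. For heavy-tailed noise, Omiya, Poirion and Takeda [1] introduced RS-NSGD,
$$
x_{k+1}=x_k-\bar\eta\,\frac{P_kP_k^\top g_k}{\|P_k^\top g_k\|},
$$
and analyzed it for Haar sketches.

**Table 1.** Oracle complexity for small $\epsilon$, divided by $\Delta_0\epsilon^{-2}(\sigma/\epsilon)^{p'}$, where $p'=p/(p-1)$. Here $L$ is the Lipschitz constant of $\nabla F$, and $\|\mathbb L\|\le L$. The constant $K$ is defined in Assumption 2.4.

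| Method | Sketch | Guarantee | Order |
|---|---|---|---|
| NSGD [2] | none | w.h.p. | $dL\,\mathrm{polylog}(1/\delta)$ |
| RS-NSGD [1] | Haar | expectation | $r\Vert\mathbb L\Vert+\operatorname{tr}\mathbb L$ |
| RS-NSGD [1] | Haar | w.h.p. | $d^{3/2}r^{-1/2}L\,\mathrm{polylog}(1/\delta)$ |
| **RS-NSGD** (Thm. 4.1) | Haar, Gaussian, Rademacher | w.h.p. | $r\Vert\mathbb L\Vert+\operatorname{tr}\mathbb L$ |
| **RS-NSGD** (Thms. 4.1, 4.2) | equal blocks | w.h.p., tight | $dL\,(d/r)^{1+p'/2}$ |
| **RS-2SGD** (Thm. 5.2) | general | w.h.p. | $rK$ |
| **RS-2SGD** | equal blocks | w.h.p. | $dL$ |
| **RS-2SGD** | weighted coordinates | w.h.p. | $\operatorname{tr}\mathbb L$ |

**Sharper convergence analysis of RS-NSGD.** After tuning, the high-probability bound of [1, Theorem 5.5] is best at $r=d$, so it shows no benefit from projection. We prove that the benefit known in expectation also holds with high probability. The algorithm is unchanged, and only an upper bound on curvature is needed.

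**A method for general sketches: two-batch randomized subspace SGD (RS-2SGD).** The conclusion of [1] asks for analogous guarantees with Gaussian and block-coordinate subspaces. For RS-NSGD we answer the Gaussian case positively and the block-coordinate case negatively. Normalization takes equally long steps in blocks with large and with tiny gradients, and this is provably costly. RS-2SGD retains the length of the projected gradient and controls its tails by comparing two independent batches.

The paper makes three contributions, summarized in Table 1.

- **High-probability bounds for RS-NSGD with general sketches.** For Haar sketches, the complexity of [1] improves by a factor between $(d/r)^{1/2}$ and $(d/r)^{3/2}$. In addition, $\delta$ leaves the leading term. For block sketches we prove matching upper and lower bounds.
- **Guarantees for RS-2SGD, in expectation and with high probability.** Its leading term needs no anti-concentration property of the sketch. With sparse noise, its bound can be polynomially smaller in $d$ than even the in-expectation bound of [1].
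- **A lower bound for all projected-gradient algorithms.** Among dimension-free bounds, the joint dependence on $\operatorname{tr}\mathbb L$, $\Delta_0$, $\sigma$ and $\epsilon$ is optimal.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $p'=p/(p-1)$. The matrix $I_S$ consists of the columns of $I_d$ indexed by $S$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

## 2 Preliminaries

### 2.1 Oracle complexity

We use the cost model of [1]. An algorithm specifies a point $x$ and a matrix $P$. It receives $P^\top\nabla f(x,\xi)$ for a fresh sample $\xi$ and pays one oracle call per column. A run reaches accuracy $\epsilon$ if $\min_{k<T}\|\nabla F(x_k)\|\le\epsilon$. Our upper bounds control averages over $k$, and hence this minimum.

### 2.2 Problem Setting and Assumptions

**Assumption 2.1 (Lower boundedness).** $F_*=\inf F>-\infty$, and $F(x_0)-F_*\le\Delta_0$ for some $\Delta_0>0$.

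**Assumption 2.2 (Upper curvature).** $F$ is differentiable, and a nonzero matrix $\mathbb L\succeq0$ satisfies
$$
F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac12v^\top\mathbb Lv\qquad\text{for all }x,v.
$$

**Assumption 2.3 (Unbiasedness and bounded $p$-th moment).** For every $x$, the noise $\zeta=\nabla f(x,\xi)-\nabla F(x)$ satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^p\le\sigma^p$.

These are the assumptions used for RS-NSGD in [1], without Lipschitz continuity of $\nabla F$.

### 2.3 Properties of Random Sketches

Put $L_P=\|P^\top\mathbb LP\|$. A sketch is *isotropic* if $\mathbb E[PP^\top]=I_d$.

**Assumption 2.4 (Sketch).** $P$ is isotropic, and $K>0$ satisfies
$$
\mathbb E[\omega\,e^{L_P/K}]\le3\,\mathbb E[\omega]
$$
for $\omega=1$ and for every weight $\omega=\min\{\|P^\top v\|^2,1\}$ with $v\in\mathbb R^d$.

Any almost sure upper bound on $L_P$ is a valid $K$, so every bounded isotropic sketch qualifies. Rescaling $v$ gives the same inequality for $\omega=\min\{\|P^\top v\|,\lambda\}^2$. Letting $\lambda\to\infty$ gives
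$$
\mathbb E\big[e^{L_P/K}\|P^\top v\|^2\big]\le3\|v\|^2.\tag{1}
$$
We also use
$$
\tau=\min_{\|v\|=1}\mathbb E\|P^\top v\|\in(0,1],\qquad
\kappa=\sup_{\|v\|=1}\mathbb E\|P^\top v\|^4\in[1,\infty].
$$
For Haar sketches, $\tau$ is the constant of the same name in [1].

The noise seen through $P$ has size $\varsigma_x(P)=(\mathbb E_\xi\|P^\top\zeta\|^p)^{1/p}$. Let $\sigma_*$ be any number such that, for all $x$,
$$
\mathbb E[\varsigma_x(P)^2]\le\sigma_*^2,\qquad
\mathbb E[e^{L_P/K}\varsigma_x(P)^2]\le3\sigma_*^2.\tag{2}
$$

A *Haar* sketch is $\sqrt{d/r}$ times a uniformly random orthonormal $r$-frame. *Gaussian* and *Rademacher* sketches have independent $N(0,1/r)$ and uniform $\pm r^{-1/2}$ entries, respectively.

**Proposition 2.5.**

(a) Under Assumptions 2.3 and 2.4, $\sigma_*=\sigma$ satisfies (2).

(b) Haar, Gaussian and Rademacher sketches satisfy Assumption 2.4 with $K=C(\|\mathbb L\|+\operatorname{tr}\mathbb L/r)$, for an absolute constant $C$. They have $\tau\ge1/\sqrt3$ and $\kappa\le3$.

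(c) Let $S_1,\dots,S_n$ partition the coordinates, and let $P=I_{S_i}/\sqrt{\pi_i}$ with probability $\pi_i>0$. Then $\kappa=1/\min_i\pi_i$, and one may take
$$
K=\max_i\frac{\|\mathbb L_{S_iS_i}\|}{\pi_i},\qquad
\sigma_*^2=\sup_x\sum_i\big(\mathbb E\|\zeta_{S_i}\|^p\big)^{2/p}\le\sigma^2.
$$

The proof is in Appendix B. Two cases of (c) appear in Table 1.

- *Equal blocks:* $|S_i|=r$, $n=d/r$ and $\pi_i=1/n$. Then $K\le n\|\mathbb L\|$. Also $\tau=n^{-1/2}$, because $\mathbb E\|P^\top v\|=n^{-1/2}\sum_i\|v_{S_i}\|$.
- *Weighted coordinates:* $S_i=\{i\}$ and $\pi_i=\frac12(\mathbb L_{ii}/\operatorname{tr}\mathbb L+1/d)$. Then $K\le2\operatorname{tr}\mathbb L$ and $\kappa\le2d$.

## 3 Randomized Subspace Stochastic Optimization

At iteration $k$, both methods draw a fresh sketch $P_k$ and, independently, a minibatch gradient $g_k=\bar B^{-1}\sum_{j=1}^{\bar B}\nabla f(x_k,\xi_k^j)$. They compute $u_k=P_k^\top g_k$ and update
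$$
x_{k+1}=x_k-\bar\eta P_kw_k.
$$

**RS-NSGD [1].** Take $w_k=u_k/\|u_k\|$, with $w_k=0$ if $u_k=0$.

**RS-2SGD with threshold $\lambda\in(0,\infty]$.**

1. Draw a second independent minibatch gradient $g_k'$ of size $\bar B$, and compute $u_k'=P_k^\top g_k'$ with the same sketch.
2. Let $\tilde u_k$ be whichever of $u_k,u_k'$ has smaller norm, taking $u_k$ in a tie.
3. Let $w_k$ be the projection of $\tilde u_k$ onto the ball of radius $\lambda$ centered at zero.

The reason for step 2 is the inequality $\|\tilde u_k\|^2\le\|u_k\|\|u_k'\|$. Given $x_k$ and $P_k$, the two factors are independent. The second moment of the step is therefore controlled by first moments of the noise. The threshold is needed only for exponential confidence, and it will not depend on $p$, $\sigma$ or $\epsilon$.

The two methods cost $r\bar BT$ and $2r\bar BT$ oracle calls, respectively.

## 4 High-Probability Convergence of RS-NSGD

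Appendix C contains the proofs for this section.

**Theorem 4.1.** Let Assumptions 2.1–2.4 hold. For any $\bar\eta>0$, integers $\bar B,T\ge1$ and $\delta\in(0,1)$, RS-NSGD satisfies, with probability at least $1-\delta$,
$$
\frac1T\sum_{k=0}^{T-1}\|\nabla F(x_k)\|
\le\frac{4\Delta_0}{\tau\bar\eta T}+\frac{12\bar\eta K}{\tau}
+\frac{16\sigma_*}{\tau\bar B^{1/p'}}
+\frac{242\,\bar\eta K\log^2(1/\delta)}{\tau^3T}.
$$

For comparison, [1, Theorem 5.5] contains terms of order $\bar\eta Ld/r$ and $\bar\eta L(d/r)^{3/2}\log(1/\delta)$. We now derive oracle complexities for the three sketches of Proposition 2.5(b).

**Unknown parameters.** With $\bar\eta=T^{-1/2}$ and $\bar B=T$, the complexity is
$$
\mathcal O\!\left(r\left[1+\Big(\frac{\Delta_0+K}{\epsilon}\Big)^4+\Big(\frac\sigma\epsilon\Big)^{2p'}+\Big(\frac{K\log^2(1/\delta)}{\epsilon}\Big)^{4/3}\right]\right).
$$
Thus $rK^4$ replaces the coefficient $d^6r^{-5}L^4$ of [1].

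**Known parameters.** Take $\bar\eta^2=\Delta_0/(K(T+\log^2(1/\delta)))$ and $\bar B=\Theta((1+\sigma/\epsilon)^{p'})$. The complexity is
$$
\mathcal O\!\left(r\left[1+\frac{K\Delta_0}{\epsilon^2}+\frac{\sqrt{K\Delta_0}}{\epsilon}\log\frac1\delta\right]\Big(1+\frac\sigma\epsilon\Big)^{p'}\right).
$$
Whenever $\log(e/\delta)\le\sqrt{K\Delta_0}/\epsilon$, this is
$$
\mathcal O\!\left(\frac{(r\|\mathbb L\|+\operatorname{tr}\mathbb L)\Delta_0}{\epsilon^2}\Big(1+\frac\sigma\epsilon\Big)^{p'}\right).\tag{3}
$$
Every $r\le\operatorname{tr}\mathbb L/\|\mathbb L\|$ therefore gives the coefficient $\operatorname{tr}\mathbb L$. The best high-probability coefficient in [1] is $dL\,\mathrm{polylog}(1/\delta)$.

For equal blocks, $\tau=n^{-1/2}$ is small. At constant confidence, Theorem 4.1 then asks for $T$ of order $n^2L\Delta_0/\epsilon^2$ and $\bar B$ of order $(1+\sqrt n\sigma/\epsilon)^{p'}$. Both requirements are necessary.

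**Theorem 4.2.** Use $n\ge2$ equal blocks, and let $\epsilon^2\le L\Delta_0/1000$. Suppose that RS-NSGD with parameters $(\bar\eta,\bar B,T)$ reaches accuracy $\epsilon$ with probability at least $1/2$ on every $L$-smooth problem satisfying Assumptions 2.1 and 2.3. Then
$$
T\ge\frac{n^2L\Delta_0}{2500\,\epsilon^2},\qquad
\bar B\ge\frac14\Big(\frac{\sqrt n\,\sigma}{48\,\epsilon}\Big)^{p'}.
$$

For $\sigma\ge\epsilon$, the worst-case cost of block RS-NSGD thus exceeds (3), with $\mathbb L=LI_d$, by the factor $\Theta(n^{1+p'/2})$.

The squared logarithm in Theorem 4.1 is also nearly necessary.

**Proposition 4.3.** Let $d=r=1$, $P=\pm1$ and $\sigma=\bar\eta L\bar B^{1/p'}$. For each integer $2\le m<T$, there is an $L$-smooth problem satisfying Assumption 2.3, started at its minimizer, on which RS-NSGD has
$$
\frac1T\sum_{k<T}\|\nabla F(x_k)\|\ge\frac{\bar\eta Lm^2}{2T}
$$
with probability at least $(2m)^{-2m}$.

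In this example the first three terms of Theorem 4.1 are $\mathcal O(\bar\eta L)$. Taking $T=m+1$ and $\delta=(2m)^{-2m}/2$ shows that the last term cannot be uniformly reduced by more than a factor of order $(\log\log(1/\delta))^2$.

## 5 Convergence Results for RS-2SGD

Appendix D contains the proofs for this section. Neither result involves $\tau$.

### 5.1 In-expectation Bound

In expectation, we need neither a threshold nor exponential moments of the sketch.

**Theorem 5.1.** Let Assumptions 2.1–2.3 hold. Let $P$ be isotropic with $\mathbb E[L_PPP^\top]\preceq K_0I_d$. Then RS-2SGD with $\lambda=\infty$ and $\bar\eta=1/(4K_0)$ satisfies
$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{8K_0\Delta_0}{T}+\frac{34\sigma^2}{\bar B^{2/p'}}.
$$

A finite $K_0$ exists for every sketch with finite fourth moments. Under Assumption 2.4 one may take $K_0=2K$, by (1) and $z\le e^z-1$.

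### 5.2 High-probability Bound

**Theorem 5.2.** Let Assumptions 2.1–2.4 hold, and let $\delta\in(0,1)$. Run RS-2SGD with
$$
\bar\eta=\frac1{24K},\qquad
\lambda=\frac{\sqrt{K\Delta_0}}{\log(e/\delta)},\qquad
\bar B\ge\max\Big\{1,\Big(\frac{4\sigma_*^2T}{K\Delta_0}\Big)^{p'/2}\Big\}.
$$
With probability at least $1-\delta$, both of the following hold:
$$
\frac1T\sum_{k=0}^{T-1}\|\nabla F(x_k)\|\le40\sqrt{\frac{K\Delta_0}{T}}+2200\,\frac{\sqrt{\kappa K\Delta_0}\,\log(e/\delta)}{T},\tag{4}
$$
$$
\frac1T\sum_{k=0}^{T-1}\|\nabla F(x_k)\|^2\le9000\,\frac{K\Delta_0\log(e/\delta)}{T}.\tag{5}
$$

If $\log(e/\delta)\le\sqrt{K\Delta_0/\kappa}/\epsilon$, then (4) gives the oracle complexity
$$
\mathcal O\!\left(\frac{rK\Delta_0}{\epsilon^2}\Big(1+\frac{\sigma_*}{\epsilon}\Big)^{p'}\right).\tag{6}
$$
For arbitrary $\kappa$ and $\delta$, and $\epsilon^2\le K\Delta_0$, inequality (5) gives (6) up to a power of $\log(e/\delta)$.

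For the sketches of Proposition 2.5(b), (6) recovers (3). For equal blocks, $rK\le d\|\mathbb L\|$, so the loss in Theorem 4.2 disappears. For weighted coordinates, $rK\le2\operatorname{tr}\mathbb L$.

Coordinate sketches can also lower the noise level. Suppose that $\zeta=Ze_J$, where $J$ is a uniform coordinate and $Z$ is an independent symmetric variable with $\mathbb E|Z|^p=\sigma^p$. Proposition 2.5(c) gives $\sigma_*=d^{1/2-1/p}\sigma$. For small $\epsilon$, (6) is then smaller than the best in-expectation bound of [1] by a factor of order
$$
d^{(2-p)/(2p-2)}.
$$

## 6 A Lower Bound on Oracle Complexity

Consider any randomized algorithm in the model of Section 2.1. It may choose its points and matrices adaptively, with any number of columns. It makes at most $N$ oracle calls and outputs one point $\hat x$.

**Theorem 6.1.** Let $\Lambda>0$ and $m=\lfloor\Lambda\Delta_0/(12800\epsilon^2)\rfloor$, and suppose that $1\le m\le d$. If
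$$
N\le\frac m{16}\max\Big\{1,\frac{\sigma}{320\epsilon}\Big\}^{p'},
$$
then some problem satisfying Assumptions 2.1–2.3 with $\operatorname{tr}\mathbb L\le\Lambda$ has $\mathbb P(\|\nabla F(\hat x)\|\le\epsilon)\le1/5$. This holds even if the algorithm knows $\mathbb L$.

The proof is in Appendix E. By Theorem 5.1 and Markov's inequality, a uniformly chosen iterate of RS-2SGD attains this order. One can use weighted coordinates, or any sketch of Proposition 2.5(b) with $r\le\operatorname{tr}\mathbb L/\|\mathbb L\|$.

## 7 Conclusion

With Haar, Gaussian or Rademacher sketches, RS-NSGD attains trace-dependent complexity with high probability. With block-coordinate sketches it loses a polynomial factor, which RS-2SGD removes.

Three questions remain outside this analysis. The parameters of RS-2SGD use bounds on $K$ and $\Delta_0$, and we do not give an adaptive version. We do not show that the lower-order confidence terms are optimal among all algorithms. Finally, Theorem 6.1 does not cover fixed $d$ as $\epsilon\to0$.

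## A Related Work

### A.1 Optimization via Random Subspaces

Kozak et al. [3] study subspace descent without gradient noise, and Flynn et al. [4] treat bounded variance under matrix smoothness. Sampling coordinates according to curvature goes back to Nesterov [5]. Trace-dependent bounds with exact function values appear in [6, 7].

### A.2 Stochastic Optimization under Heavy-Tailed Noise

The closest results are [1] and its full-dimensional predecessor [2]. We use their minibatch estimate and their inequality for normalized vectors. El Bakkali et al. [8] obtain a high-probability bound of order $d^{p'/2}\epsilon^{-2-p'}$, up to logarithms. Their setting differs from ours: it has function-value queries, smooth samples and weak $p$-th moments. Exponential supermartingales and localization to a sublevel set are established tools; see [9, 10].

Discarding gradients of large norm is used in Byzantine-robust learning [11] and is related to median-of-means estimation. Here we use it inside a common sketch to obtain a second-moment bound that does not depend on a clipping threshold.

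### A.3 Lower Bounds

Theorem 6.1 combines the hidden-center quadratic used by Peng et al. [7] in the noiseless case with the Bernoulli oracle of [12, 13]. Xia and Yuan [14] prove an $\Omega(d\epsilon^{-4})$ bound for stochastic function-value queries.

## B Auxiliary Results

Let $\mathbb E_k$ denote expectation conditional on the history before iteration $k$. Set
$$
V_k=F(x_k)-F_*,\qquad\gamma_k=\|\nabla F(x_k)\|,\qquad\nu=2\sigma_*\bar B^{-1/p'}.
$$
Within one iteration we drop the index on $P,u,w$ and write $a=P^\top\nabla F(x_k)$ and $z=L_P/K$. Assumption 2.2 gives
$$
V_{k+1}-V_k\le-\bar\eta\langle a,w\rangle+\tfrac12\bar\eta^2L_P\|w\|^2.\tag{7}
$$
It also gives $0\le V_k-t\|a\|^2+\frac12t^2L_P\|a\|^2$ for every $t>0$. Optimizing in $t$ yields
$$
\|a\|^2\le2L_PV_k.\tag{8}
$$
This estimate takes the place of the bound $\|P\|\le\sqrt{d/r}$ used in [1].

**Proof of Proposition 2.5.** (a) Let $\omega$ be $1$ or $e^z/3$. Minkowski's integral inequality with exponent $2/p\ge1$, followed by isotropy or (1), gives
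$$
\big(\mathbb E_P[\omega\,\varsigma_x(P)^2]\big)^{p/2}
\le\mathbb E_\xi\big(\mathbb E_P[\omega\|P^\top\zeta\|^2]\big)^{p/2}
\le\mathbb E\|\zeta\|^p\le\sigma^p.
$$

(b) All three sketches are isotropic. For a unit vector $v$, $\|P^\top v\|^2$ is an average of $r$ variables $X_i^2$ with $\mathbb EX_i^4\le3$. Hence $\kappa\le3$. For $X\ge0$, Hölder's inequality gives
$$
\mathbb EX\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2},\tag{9}
$$
so $\tau\ge1/\sqrt3$.

Let $G$ be a standard Gaussian $d\times r$ matrix. We use two standard facts [15, Propositions 10.1 and 10.3]. First, $\mathbb E\|AG\|\le\|A\|_F+\sqrt r\|A\|$. Second, a $b$-Lipschitz function of $G$ exceeds its mean by $bt$ with probability at most $e^{-t^2/2}$. Applied to $\sqrt{L_P}=\|\mathbb L^{1/2}G\|/\sqrt r$, they show that the Gaussian sketch satisfies
$$
\mathbb Ee^{2L_P/K'}\le3,\qquad K'=C'(\|\mathbb L\|+\operatorname{tr}\mathbb L/r),\tag{10}
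$$
with an absolute constant $C'$.

Each of the other two sketches can be coupled with $G$ so that $\mathbb E[G/\sqrt r\mid P]=cP$ with $c\ge1/\sqrt3$.

- For the Rademacher sketch, take entrywise signs. Then $c=\sqrt{2/\pi}$.
- For the Haar sketch, take the polar decomposition $G=QS$ and $P=\sqrt{d/r}\,Q$. The factors $Q$ and $S$ are independent. By rotational invariance, $\mathbb ES=(\mathbb EX)I_r$, where $X$ is a uniformly chosen singular value of $G$. Since $\mathbb EX^2=d$ and $\mathbb EX^4=d(d+r+1)\le3d^2$, (9) gives $c=\mathbb EX/\sqrt d\ge1/\sqrt3$.

The map $P\mapsto e^{2L_P/K'}$ is convex. By Jensen's inequality, (10) holds for all three sketches after tripling $C'$.

Now let $\omega=\min\{\|P^\top v\|^2,1\}$. Cauchy–Schwarz gives $\mathbb E[\omega e^{L_P/K'}]\le3\min\{\|v\|^2,1\}$. Paley–Zygmund gives $\mathbb P(\|P^\top v\|^2\ge\|v\|^2/2)\ge1/12$, so $\mathbb E\omega\ge\min\{\|v\|^2,1\}/24$. Therefore $\mathbb E[\omega e^{L_P/K'}]\le72\,\mathbb E\omega$. Since $72^{1/4}<3$, Jensen's inequality under the law weighted by $\omega$ shows that $K=4K'$ is valid. The case $\omega=1$ follows from (10).

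(c) When block $i$ is drawn, $L_P=\|\mathbb L_{S_iS_i}\|/\pi_i\le K$ and $\|P^\top v\|^2=\|v_{S_i}\|^2/\pi_i$. Averaging over $i$ gives isotropy and the formulas for $\kappa$ and $\sigma_*$. The inequality $\sigma_*\le\sigma$ follows from (a). ∎

**Lemma B.1.** For i.i.d. mean-zero Euclidean vectors $X_1,\dots,X_B$,
$$
\mathbb E\Big\|\frac1B\sum_jX_j\Big\|\le2B^{-1/p'}(\mathbb E\|X_1\|^p)^{1/p}.
$$

*Proof.* By symmetrization, $p\le2$ and Jensen's inequality,
$$
\mathbb E\Big\|\sum_jX_j\Big\|\le2\,\mathbb E\Big(\sum_j\|X_j\|^2\Big)^{1/2}\le2\Big(\sum_j\mathbb E\|X_j\|^p\Big)^{1/p}.\qquad∎
$$

Define $s=\mathbb E_k[\|u-a\|\mid P]$. Lemma B.1 and (2) give
$$
\mathbb E_ks^2\le\nu^2,\qquad\mathbb E_k[e^zs^2]\le3\nu^2.\tag{11}
$$

**Lemma B.2.** Suppose that $\|w\|\le\lambda$, and that $\theta,H>0$ satisfy $\theta\bar\eta\lambda\sqrt{8KH}\le1$ and $\bar\eta^2K\lambda^2\le2H$. On the event $V_k\le H$,
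$$
\log\mathbb E_ke^{\theta(V_{k+1}-V_k)}
\le-\theta\bar\eta\Big(\mathbb E_k\langle a,w\rangle-3\theta\bar\eta\lambda^2\gamma_k^2-\bar\eta K\,\mathbb E_k[e^z\|w\|^2]\Big).
$$

*Proof.* Let $X=\theta\bar\eta\langle a,w\rangle$ and $Y=\frac12\theta\bar\eta^2Kz\|w\|^2$. By (8), $|X|\le\sqrt z/2\le(1+z)/4$. The hypotheses imply $\theta\bar\eta^2K\lambda^2\le1/2$, so $Y\le z/4$. Using $e^{-X}\le1-X+\frac12X^2e^{|X|}$ and $e^Y-1\le Ye^Y$, we obtain
$$
\begin{aligned}
e^{-X+Y}&\le1-X+\big(\tfrac12X^2+Y\big)e^{1/4+z/2}\\
&\le1-X+e^z\big(\theta^2\bar\eta^2\lambda^2\|a\|^2+\theta\bar\eta^2K\|w\|^2\big).
\end{aligned}
$$
The second line uses $e^{1/4}\le2$ and $z\le e^{z/2}$. Now apply (7), take expectations using (1), and use $\log t\le t-1$. ∎

**Lemma B.3.** Let $c_k\ge0$ be determined by the history before iteration $k$, and let $b\ge0$ and $\theta>0$. Suppose that
$$
\log\mathbb E_ke^{\theta(V_{k+1}-V_k)}\le\theta(b-c_k)\quad\text{whenever }V_k\le H,
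$$
and that $\Delta_0+bT+\theta^{-1}\log(1/\delta)\le H$. Then, with probability at least $1-\delta$, we have $\max_{k\le T}V_k\le H$ and $\sum_{k<T}c_k\le H$.

*Proof.* Let $R$ be the smaller of $T$ and the first $k$ with $V_k>H$. The process
$$
\exp\Big(\theta\Big[V_{k\wedge R}-V_0+\sum_{j<k\wedge R}(c_j-b)\Big]\Big)
$$
is a supermartingale starting at $1$. By Markov's inequality at time $T$, with probability at least $1-\delta$,
$$
V_R+\sum_{j<R}c_j\le\Delta_0+bT+\theta^{-1}\log(1/\delta)\le H.
$$
On this event $V_R\le H$, which forces $R=T$. Both claims follow. ∎

## C Missing Proofs for RS-NSGD

For all vectors $a$ and $u\ne0$,
$$
\Big\langle a,\frac u{\|u\|}\Big\rangle\ge\|u\|-\|u-a\|\ge\|a\|-2\|u-a\|.\tag{12}
$$
The outer inequality remains true at $u=0$ if the left side is read as zero. Thus sketches that annihilate the gradient need no separate treatment.

**Proof of Theorem 4.1.** Set
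$$
b=2\bar\eta\nu+3\bar\eta^2K,\qquad
H=2\Delta_0+2bT+\frac{121\bar\eta^2K\log^2(1/\delta)}{\tau^2},\qquad
\theta=\frac{\tau}{11\bar\eta\sqrt{KH}}.
$$
The hypotheses of Lemma B.2 hold with $\lambda=1$. We bound its three terms on the event $V_k\le H$.

By (11) and (12), $\mathbb E_k\langle a,w\rangle\ge\tau\gamma_k-2\nu$. Assumption 2.4 gives $\mathbb E_k[e^z\|w\|^2]\le3$. Jensen's inequality gives $\mathbb EL_P\le K\log3$, so (8) implies $\gamma_k^2=\mathbb E_k\|a\|^2\le3KH$. Consequently
$$
3\theta\bar\eta\gamma_k^2\le\frac{3\sqrt3}{11}\tau\gamma_k\le\frac{\tau\gamma_k}2.
$$
The first condition of Lemma B.3 therefore holds with $c_k=\bar\eta\tau\gamma_k/2$. The second holds because
$$
\frac{\log(1/\delta)}\theta\le\frac H2+\frac{121\bar\eta^2K\log^2(1/\delta)}{2\tau^2}=H-\Delta_0-bT.
$$
Hence $T^{-1}\sum_{k<T}\gamma_k\le2H/(\bar\eta\tau T)$ with probability at least $1-\delta$. Substituting $H$ gives the theorem. ∎

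**Proof of Theorem 4.2.** Take $x_0=0$. Our instances depend only on the first coordinate $y_i$ of each block. On such instances, RS-NSGD draws $i$ uniformly and moves $y_i$ by $h=\bar\eta\sqrt n$ against the sign of its minibatch partial derivative. In particular, $y_i\in h\mathbb Z$ throughout.

*Step 1: a first bound on $h$.* Let $c=2\epsilon/(L\sqrt n)$ and consider $F=\frac L2\sum_i(y_i-c)^2$ without noise. Its gap is $2\epsilon^2/L\le\Delta_0$. If $h>2c$, every iterate has $\|\nabla F\|\ge L\sqrt n\,c=2\epsilon$. Therefore
$$
h\le\frac{4\epsilon}{L\sqrt n}.\tag{13}
$$

*Step 2: a family of instances.* Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,\max\{0,\frac32+t/\Delta_0\}\}$. Then $\chi\ge-\Delta_0$, and $\chi(t)=t$ for $t\ge-\Delta_0/2$. Consider
$$
F=\chi\circ\Phi,\qquad\Phi(y)=-2\epsilon y_1+\sum_{i=2}^n\psi(y_i),
$$
where $\psi(0)=0$, $|\psi''|\le L/2$ and $n\sup|\psi'|^2\le72\epsilon^2$. The gap is at most $\Delta_0$. The gradient of $F$ has Lipschitz constant at most $L/2+76\epsilon^2/\Delta_0\le L$.

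Say that a run *exits* when $\Phi<-\Delta_0/2$. Before exit, $\nabla F=\nabla\Phi$ has norm at least $2\epsilon$. The method must therefore exit with probability at least $1/2$.

Take $\psi=0$ and no noise. Exit requires more than $\Delta_0/(4\epsilon h)$ draws of the first block. The expected number of such draws is $T/n$, so Markov's inequality gives
$$
T\ge\frac{n\Delta_0}{8\epsilon h}.\tag{14}
$$

*Step 3: a condition that prevents exit.* Let $\mu=12\epsilon/n$. Suppose that, before exit, each increment of $\Phi$ is at least a variable $Z$ of the following form. If the first block is drawn, $Z=-2\epsilon h$. Otherwise $Z=\pm\mu h$, and the plus sign has conditional probability at least $3/4$. Since $n\ge2$,
$$
\mathbb E_kZ\ge-\frac{2\epsilon h}n+\frac{\mu h}4=\frac{\epsilon h}n,\qquad
\mathbb E_kZ^2\le\frac{76\epsilon^2h^2}n,\qquad|Z|\le6\epsilon h.
$$
For $\alpha=1/(76\epsilon h)$, it follows that $\mathbb E_ke^{-\alpha Z}\le1-\alpha\mathbb E_kZ+\alpha^2\mathbb E_kZ^2\le1$. Thus $e^{-\alpha\Phi}$, stopped at exit, is a supermartingale. By (13), the exit probability is at most
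$$
e^{-\alpha\Delta_0/2}\le e^{-L\Delta_0/(608\epsilon^2)}<\tfrac12.
$$
So no admissible instance of Step 2 can satisfy this condition.

*Step 4: the number of iterations.* Use no noise and let
$$
\psi'(t)=\frac{Lh}{4\pi}\Big(\frac12-\cos\frac{2\pi t}h\Big).
$$
Then $|\psi''|\le L/2$ and $|\psi'|\le Lh/8$, so the instance is admissible by (13). On $h\mathbb Z$ we have $\psi'<0$. Before exit, each selected $y_i$ with $i\ge2$ therefore increases by $h$, which raises $\Phi$ by $Lh^2/(8\pi)$.

Step 3 forces $Lh^2/(8\pi)<\mu h$, that is, $h<96\pi\epsilon/(nL)$. Substituting into (14) and using $768\pi<2500$ proves the bound on $T$.

*Step 5: the batch size.* We may assume $\sigma>0$. Put $q=(48\epsilon/(\sqrt n\sigma))^{p'}$ and suppose that $\bar Bq<1/4$. Take $\psi(t)=\mu t$, which is admissible since $n\mu^2\le72\epsilon^2$, and
$$
f(y,\xi)=F(y)+2\mu\Big(\frac\xi q-1\Big)\sum_{i=2}^ny_i,\qquad\xi\sim\mathrm{Bernoulli}(q).
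$$
We have
$$
\mathbb E|\xi/q-1|^p\le2q^{1-p}.\tag{15}
$$
The $p$-th noise moment is thus at most $2q^{1-p}(2\mu\sqrt n)^p=2(\sigma/2)^p\le\sigma^p$.

With probability at least $3/4$, a batch contains no $\xi=1$. Before exit, its partial derivatives for $i\ge2$ then equal $-\mu$, and selecting such a block raises $\Phi$ by $\mu h$. For any other batch, selecting such a block lowers $\Phi$ by at most $\mu h$. This contradicts Step 3, so $\bar B\ge1/(4q)$. ∎

**Proof of Proposition 4.3.** Let $x_0=0$ and $f(x,\xi)=Lx^2/2+\xi x$. Put $M=\bar B\bar\eta Lm$ and $q=1/(\bar Bm^p)$. Let $\xi$ equal each of $\pm M$ with probability $q/2$, and zero otherwise. Then $\mathbb E|\xi|^p=\sigma^p$.

The probability that a batch contains exactly one nonzero sample, equal to $-M$, is
$$
\tfrac12\bar Bq(1-q)^{\bar B-1}\ge(2m)^{-2}.
$$
At $x=j\bar\eta$ with $j<m$, such a batch has gradient $\bar\eta L(j-m)<0$. If the first $m$ batches are of this kind, then $x_j=j\bar\eta$ for all $j\le m$. These iterates contribute at least $\bar\eta Lm^2/2$ to the sum of gradient norms. ∎

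## D Missing Proofs for RS-2SGD

**Proof of Theorem 5.1.** Put $\nu_0=2\sigma\bar B^{-1/p'}$. Lemma B.1 gives $\mathbb E_k\|g-\nabla F(x_k)\|\le\nu_0$, and the same holds for $g'$. Since $w$ is the shorter of $u$ and $u'$,
$$
\|w-a\|\le\|u-a\|+\|u'-a\|,\qquad\|w\|^2\le\|u\|\|u'\|.
$$
Condition on $g,g'$, apply Cauchy–Schwarz over $P$, and then average over the independent batches. This gives
$$
\mathbb E_k\langle a,w\rangle\ge\gamma_k^2-2\gamma_k\nu_0,\qquad
\mathbb E_k[L_P\|w\|^2]\le K_0\,\mathbb E_k[\|g\|\|g'\|]\le K_0(\gamma_k+\nu_0)^2.
$$
Insert these bounds into (7). Using $2\gamma_k\nu_0\le\gamma_k^2/4+4\nu_0^2$ and $\bar\eta K_0=1/4$, we get
$$
\mathbb E_kV_{k+1}+\tfrac12\bar\eta\gamma_k^2\le V_k+\tfrac{17}4\bar\eta\nu_0^2.
$$
All terms are nonnegative, so they are integrable by induction. Taking expectations and summing proves the claim. ∎

**Lemma D.1.** Let $w$ be the projection of a vector $v$ onto the centered ball of radius $\lambda$. For every vector $a$,
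$$
\langle a,w\rangle\ge\min\{\|a\|,\lambda\}\,\big(\|a\|-2\|v-a\|\big).
$$

*Proof.* Write $D=\|v-a\|$. If $\|a\|\le\lambda$, nonexpansiveness of the projection gives $\langle a,w\rangle\ge\|a\|(\|a\|-D)$. Now suppose that $\|a\|>\lambda$.

- If $\|v\|\ge\lambda$, use (12).
- If $\|v\|<\lambda$ and $D\le\|a\|$, then $\langle a,w\rangle=\langle a,v\rangle\ge\|a\|(\|a\|-D)\ge\lambda(\|a\|-D)$.
- If $D>\|a\|$, then $\langle a,w\rangle\ge-\lambda\|a\|\ge\lambda(\|a\|-2D)$. ∎

**Proof of Theorem 5.2.** Set
$$
H=8\Delta_0,\qquad\theta=\frac1{48\bar\eta\lambda\sqrt{KH}},\qquad
\rho=\min\{\|a\|,\lambda\},\qquad\Gamma_k=\mathbb E_k[\rho\|a\|].
$$
The hypotheses of Lemma B.2 hold. Note that $\mathbb E_k\rho^2\le\Gamma_k$, and that the batch size ensures $\nu^2\le K\Delta_0/T$.

*Step 1: $\Gamma_k$ controls the gradient.* Suppose that $V_k\le H$ and $\gamma_k>0$. Let $\tilde{\mathbb E}$ denote expectation over $P$ with density $\|a\|^2/\gamma_k^2$. Then
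$$
\Gamma_k=\gamma_k^2\,\tilde{\mathbb E}\min\{1,\lambda/\|a\|\}.
$$
By (1), $\tilde{\mathbb E}e^z\le3$, so the event $z\le2$ has weighted probability at least $1/2$. On this event, (8) gives $\|a\|\le2\sqrt{KH}$. Since $\lambda\le2\sqrt{KH}$,
$$
\gamma_k^2\le\frac{4\sqrt{KH}}\lambda\,\Gamma_k.\tag{16}
$$
If $\kappa<\infty$, we also have $\tilde{\mathbb E}\|a\|^2\le\kappa\gamma_k^2$. The event $\|a\|\le\sqrt{2\kappa}\,\gamma_k$ then has weighted probability at least $1/2$. Hence $\Gamma_k\ge\frac12\min\{\gamma_k^2,\lambda\gamma_k/\sqrt{2\kappa}\}$, and so
$$
\gamma_k\le\sqrt{2\Gamma_k}+\frac{\sqrt{8\kappa}}\lambda\,\Gamma_k.\tag{17}
$$
Both inequalities are trivial when $\gamma_k=0$.

*Step 2: one iteration.* We have $\mathbb E_k[\|\tilde u-a\|\mid P]\le2s$. Lemma D.1 and (11) give
$$
\mathbb E_k\langle a,w\rangle\ge\Gamma_k-4\,\mathbb E_k[\rho s]\ge\Gamma_k-4\nu\sqrt{\Gamma_k}\ge\tfrac34\Gamma_k-16\nu^2.
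$$
Next, $\|w\|=\min\{\|u\|,\|u'\|,\lambda\}$, so
$$
\|w\|^2\le(\rho+\|u-a\|)(\rho+\|u'-a\|).
$$
The factors are conditionally independent given $P$. Thus $\mathbb E_k[\|w\|^2\mid P]\le(\rho+s)^2\le2\rho^2+2s^2$. Assumption 2.4 and (11) yield
$$
\bar\eta K\,\mathbb E_k[e^z\|w\|^2]\le\frac{6\Gamma_k+6\nu^2}{24}=\frac{\Gamma_k+\nu^2}4.
$$
Finally, (16) gives $3\theta\bar\eta\lambda^2\gamma_k^2\le\Gamma_k/4$. By Lemma B.2, whenever $V_k\le H$,
$$
\log\mathbb E_ke^{\theta(V_{k+1}-V_k)}\le\theta\big(17\bar\eta\nu^2-\tfrac14\bar\eta\Gamma_k\big).
$$

*Step 3: summation.* Apply Lemma B.3 with $b=17\bar\eta\nu^2$ and $c_k=\bar\eta\Gamma_k/4$. Its remaining condition holds because
$$
bT\le\Delta_0,\qquad\theta^{-1}\log(1/\delta)\le2\sqrt8\,\Delta_0<6\Delta_0.
$$
With probability at least $1-\delta$, we therefore have $V_k\le H$ for all $k\le T$, and
$$
\sum_{k<T}\Gamma_k\le4H/\bar\eta=768K\Delta_0.
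$$
Averaging (17) and using Jensen's inequality gives (4). Averaging (16) gives (5). ∎

## E Missing Proof for the Lower Bound

**Proof of Theorem 6.1.** Take $x_0=0$, and let $y$ denote the first $m$ coordinates of $x$. Put
$$
\mu=\frac{12800\epsilon^2}{\Delta_0},\qquad q=\max\Big\{1,\frac\sigma{320\epsilon}\Big\}^{-p'}.
$$
Draw $v\sim N(0,(40\epsilon)^2I_m/m)$ once, and set
$$
f(x,\xi)=\frac\mu2\|y\|^2-\frac\xi q\langle v,y\rangle,\qquad\xi\sim\mathrm{Bernoulli}(q).
$$
Then $\|\nabla F(x)\|=\|\mu y-v\|$. The matrix $\mathbb L=\operatorname{diag}(\mu I_m,0)$ does not depend on $v$ and has trace at most $\Lambda$.

By Markov's inequality, the event $\mathcal E=\{\|v\|\le160\epsilon\}$ has probability at least $15/16$. On $\mathcal E$, the gap $\|v\|^2/(2\mu)$ is at most $\Delta_0$. Assumption 2.3 also holds on $\mathcal E$: the noise vanishes if $q=1$, and otherwise (15) bounds its $p$-th moment by $2(\sigma/2)^p\le\sigma^p$. We enforce the budget $N$ for every $v$, which does not change the algorithm on $\mathcal E$.

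A query with $\xi=0$ reveals nothing about $v$. A query with $\xi=1$ reveals one linear measurement of $v$ per column. Let $J$ count these measurements. Each matrix is chosen before its sample is drawn, so $\mathbb EJ\le qN\le m/16$. Hence $\mathbb P(J>m/2)\le1/8$.

Condition on the algorithm's random seed, the Bernoulli variables and all replies. The component of $v$ orthogonal to the measured directions is still a centered isotropic Gaussian with the original variance. This follows by induction over queries, since each direction is fixed by the past and orthogonal Gaussian components are independent.

If $J\le m/2$, this component has dimension $j\ge m/2$. By Anderson's inequality [16], a centered Gaussian gives a translated ball no more mass than the centered ball of the same radius. The conditional success probability is therefore at most
$$
\mathbb P(\chi_j^2\le m/1600)\le\mathbb P(\chi_j^2\le j/800)\le(e/800)^{j/2}\le\tfrac1{16}.
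$$
Here we used the Chernoff bound $\mathbb P(\chi_j^2\le tj)\le(te^{1-t})^{j/2}$ for $0<t<1$.

The overall success probability is at most $3/16$. Conditional on $\mathcal E$, it is at most $1/5$. Some fixed $v$ with $\|v\|\le160\epsilon$ therefore gives the required instance. ∎
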